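\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\CDL}{\mathsf{CDL}}
\newcommand{\JCDL}{\mathsf{JCDL}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\CS}{\mathit{CS}}
\newcommand{\EE}{\mathsf{2EXPTIME}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cert}{\mathsf{c}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Prem}{\mathit{Prem}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Justified Belief without Sum:\\ A Triple Exponential Bound on Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baltag, Renne, and Smets' theory $\JCDL$ is an explicit counterpart of the logic $\CDL$ of conditional belief. Its Internalization Theorem uses only \emph{logical terms}, which are built by Application from certificates of possibly necessitated axioms. Its Realization Theorem uses certificates of arbitrary formulas. We determine the cost of realizing by logical terms for \emph{flat} formulas, those in which belief operators are not nested. There are flat theorems of length polynomial in $n$ that have logical realizations, but none shorter than $2^{2^{2^n}}$, although terms of bounded length suffice if Sum may be used twice. Three exponentials are enough for every flat formula that has a logical realization, and deciding whether a flat formula has one is $\EE$-complete. The lower bounds also hold for Sum-free realization of $\mathsf{S4}$ in the Logic of Proofs with injective constant specifications.
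\end{abstract}

\section{Introduction}

\emph{Justified Conditional Doxastic Logic}, or $\JCDL$, is Baltag, Renne, and Smets' \cite{BRS} explicit version of the logic $\CDL$ of conditional belief \cite{BS,Board}. Where $\CDL$ says that the agent believes $\alpha$ after revision by $\psi$, $\JCDL$ names a reason for the belief. Two theorems of \cite{BRS} supply such reasons. Realization turns each $\CDL$-theorem into a $\JCDL$-theorem by justifying every belief $\alpha$ with its own \emph{certificate}, which records no argument. Internalization justifies each $\JCDL$-theorem with a \emph{logical term}, which records a single derivation. It is natural to ask for both at once. When can a $\CDL$-theorem be realized by logical terms, and how long must they be?

We answer this for flat formulas, the Boolean combinations of propositional letters and statements about single propositional revisions. The problem is $\EE$-complete, and the worst-case length is triple exponential (Theorems~\ref{t:lower}, \ref{t:upper}, and~\ref{t:complete}). The cause is that logical terms lack the Sum operator. With Sum, one exponential suffices for flat formulas (Theorem~\ref{t:sum}), and our hard examples then need only terms of bounded length.

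The role of Sum has been studied for Artemov's Logic of Proofs $\LP$. With Sum, every $\mathsf{S4}$-theorem has a realization in which each constant justifies at most one axiom \cite{Artemov}, and realizations can be kept polynomial in the size of a cut-free proof \cite{BK}. The closest earlier work is that of Kuznets \cite{Kuznets}, who showed that $\mathsf{S4}$ can be realized in $\LP$ without Sum, under a mild condition on the axiomatization. In $\LP$, however, a constant may justify several axioms, while a certificate is guaranteed to support only one formula. Our lower bounds hold in $\LP$ as soon as each constant is limited to one axiom (Theorem~\ref{t:LP}). We know of no earlier superexponential lower bound for realization in either logic.

The proof reads an applicative term as a tree and a set of assumptions as a tree automaton. This reading is familiar from Rehof and Urzyczyn's work on finite combinatory logic \cite{RU}, where inhabitation is $\mathsf{EXPTIME}$-complete. There the combinators and their types are prescribed. In a realization they are not. The terms for the assumptions may be chosen freely, may contain one another, and may carry arbitrary logical reasoning of their own. Our main task is to construct formulas for which none of this freedom helps.

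\section{Logical realizations}

\subsection{Language and semantics}

\begin{definition}[Languages; \cite{BRS}]
Fix a countably infinite set of letters. $\CDL$-formulas are built from letters and $\bot$ using $\to$ and $B^\psi\alpha$. In $\JCDL$-formulas, $t:^\psi\alpha$ takes the place of $B^\psi\alpha$, where terms are given by
\[
t ::= \cert_\alpha \mid (t\cdot t)\mid (t+t)
\]
and $\alpha$ is any $\JCDL$-formula. The term $\cert_\alpha$ is a \emph{certificate}, and the operators are \emph{Application} and \emph{Sum}. We omit the superscript $\psi$ when it is $\top$. A $\CDL$-formula is \emph{flat} if $\psi$ and $\alpha$ are propositional in each of its subformulas $B^\psi\alpha$.
\end{definition}

Implication associates to the right and Application to the left. The length $|t|$ counts all symbols, including those in subscripts. When speaking of subterms, leaves, or height, we treat certificates as atomic.

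\begin{definition}[Models; \cite{BRS}]
\label{d:models}
A \emph{plausibility model} is a nonempty set of worlds with a total well-founded preorder and an assignment of true letters to each world. The formula $B^\psi\alpha$ is true iff $\min\sem\psi\subseteq\sem\alpha$. A \emph{Fitting model} has in addition a set $A$ of term-formula pairs closed under three rules.
\begin{itemize}
\item Certification: $(\cert_\alpha,\alpha)\in A$.
\item Application: if $(t,\alpha\to\beta)\in A$ and $(s,\alpha)\in A$, then $(t\cdot s,\beta)\in A$.
\item Sum: if $(t,\alpha)\in A$ or $(s,\alpha)\in A$, then $(t+s,\alpha)\in A$.
\end{itemize}
The formula $t:^\psi\alpha$ is true iff $(t,\alpha)\in A$ and $\min\sem\psi\subseteq\sem\alpha$.
\end{definition}

These are the well-ordered models of \cite{BRS}. Admissibility in such a model does not depend on the world, so we have written it as a single set.

\begin{theorem}[Soundness and completeness; \cite{Board,BRS}]
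\label{t:sc}
The theorems of $\CDL$ are the formulas true at all worlds of all plausibility models. The theorems of $\JCDL$ are the formulas true at all worlds of all Fitting models.
\end{theorem}

Beyond this, we need only that the axioms of $\JCDL$ include a fixed finite set of schemes that is complete for classical logic under Modus Ponens.

A \emph{valuation} assigns truth values to letters. We extend it to $\JCDL$-formulas by reading $t:^\psi\alpha$ as $\psi\to\alpha$. This is truth in a one-world model whose set $A$ contains every pair. So $\JCDL$-theorems are true under all valuations.

\subsection{Logical terms and support}

\begin{definition}[Logical terms, logical realizations]
As in \cite{BRS}, the \emph{possibly necessitated axioms} are obtained by closing the axioms of $\JCDL$ under $\alpha\mapsto\cert_\alpha:^\psi\alpha$. The \emph{logical terms} are built from certificates of these formulas by Application. A \emph{realization} of a $\CDL$-formula is a $\JCDL$-theorem obtained by replacing each occurrence of $B$ with a term. We call it \emph{logical} if all of these terms are logical.
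\end{definition}

$\JCDL$ has no term variables, and the definition puts no separate condition on negative occurrences. A term in such a position serves as a name for an assumed reason. For example,
\[
\bigl((Bp\land B(p\to r))\lor(Bq\land B(q\to r))\bigr)\to Br
\]
has a logical realization: put one logical term $s$ in all four negative positions and $s\cdot s$ in the positive one. Sum is not needed because the same argument works in both cases. On the other hand, Lemma~\ref{l:support}(b) below implies that the theorem $B^pp$ has no logical realization.

\begin{definition}[Support]
Let $\Gamma$ be a set of term-formula pairs. A term $u$ \emph{supports} $\beta$ \emph{over} $\Gamma$ if $(u,\beta)$ lies in the closure of $\Gamma$ under the rules of Definition~\ref{d:models}. The partial function $\rho$ on Sum-free terms is given by $\rho(\cert_\chi)=\chi$ and by $\rho(v\cdot w)=\beta$ whenever $\rho(v)$ has the form $\alpha\to\beta$.
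\end{definition}

Every propositional tautology $\chi$ has a tree-like Hilbert proof of size $2^{|\chi|^{O(1)}}$. Reading this proof as a term gives a logical term of length $2^{|\chi|^{O(1)}}$ that supports $\chi$ over $\emptyset$. We fix one and call it $\ell_\chi$.

\begin{lemma}[Forms of support]
\label{l:support}\leavevmode
\begin{enumerate}[(a)]
\item A Sum-free term $u$ supports $\beta$ over $\Gamma$ iff, for some $k\geq0$, we can write $u=u_0\cdot u_1\cdots u_k$ and find $\chi=\beta_1\to\dots\to\beta_k\to\beta$ such that $u_i$ supports $\beta_i$ over $\Gamma$ for $1\leq i\leq k$ and
\[
\text{(C)}\quad u_0=\cert_\chi \qquad\text{or}\qquad \text{(H)}\quad (u_0,\chi)\in\Gamma .
\]
In case (C), we have $\beta=\rho(u)$, and the pairs $(u_i,\beta_i)$ are determined by $u$ alone.
\item Let $u$ be any term. Suppose a valuation makes true the subscript of each certificate in $u$, and also each $\alpha$ such that $(s,\alpha)\in\Gamma$ for some subterm $s$ of $u$. Then it makes true every formula that $u$ supports over $\Gamma$.
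\end{enumerate}
\end{lemma}
\begin{proof}
By induction on the generation of the closure. For (a), the initial pairs are the cases with $k=0$, and Application adds one argument. For (b), Application is Modus Ponens, and Sum leaves the formula unchanged.
\end{proof}

\section{Guarded tree automata}

The example above asked for an argument that works in two cases. A short formula can describe exponentially many cases, and we describe them using automata.

\begin{definition}[Guarded automata]
A \emph{tree} is the leaf $\bullet$ or a pair $\pair XY$ of trees. A \emph{guarded automaton} $\A=(Q,I,F,\Delta)$ has a finite set $Q$ of states, sets $I,F\subseteq Q$ of leaf states and final states, and a finite set $\Delta$ of pairs $(\tau,\gamma)$ with $\tau\in Q^3$ and $\gamma$ a propositional formula, the \emph{guard}. A valuation $\nu$ \emph{enables} $\tau$ if it satisfies some $\gamma$ with $(\tau,\gamma)\in\Delta$.

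Under $\nu$, the leaf has a \emph{run} to each state in $I$, and $\pair XY$ has a run to $c$ if $X$ and $Y$ have runs to states $a$ and $b$ such that $(a,b,c)$ is enabled. A tree is \emph{accepted under $\nu$} if it has a run to a final state. $L(\A)$ is the set of trees accepted under every valuation.
\end{definition}

\begin{definition}[Normal automata]
Let $E_0=\pair\bullet\bullet$ and $E_1=\pair\bullet{E_0}$. A guarded automaton is \emph{normal} if it has one leaf state $z$ and one final state $f$, each of its triples $(a,b,c)$ has $c\notin\{a,b\}$, and under each valuation it accepts $E_0$ or $E_1$.
\end{definition}

So each single valuation is satisfied by a very small tree. Satisfying all of them together may require a very large one. The next theorem combines two known ideas: Barcel\'o, Libkin, and Reutter \cite{BLR} use universally quantified parameters to describe computations in exponential space, and intersections of tree automata can describe alternating computations \cite{Seidl}.

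We assume that each nonhalting configuration of an alternating Turing machine has a $0$-successor and a $1$-successor, possibly equal. In a computation tree, a universal configuration has two children and an existential configuration has one.

\begin{theorem}[Automata for computations]
\label{t:machines}
Let $M$ be an alternating Turing machine that halts on all branches and uses space $2^{n^{O(1)}}$. From an input $w$ we can compute in polynomial time a normal automaton $\A$ such that $L(\A)\neq\emptyset$ iff $M$ accepts $w$. Each tree in $L(\A)$ has at least the height and the number of leaves of some accepting computation tree of $M$ on $w$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{a:automata}.
\end{proof}

\section{The lower bound}

\subsection{The formula of an automaton}

We shall regard states as letters and a triple $(a,b,c)$ as the assumption $a\to b\to c$. A run then becomes a derivation. To exclude other derivations, we need control over the relative lengths of the terms chosen for the assumptions. We obtain it by symmetry: the formula contains many renamed copies of the automaton, and one of them will suit whichever terms are chosen.

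\begin{definition}[The copies $\A_{d,j}$]
\label{d:copies}
Let $\A=(Q,\{z\},\{f\},\Delta)$ be normal. Take a set $U$ of $|Q|+3$ new letters and two more new letters $e_0,e_1$. Let
\[
J=\{(a,b,c)\in U^3\mid c\notin\{a,b\}\}.
\]
For $j=(a,b,c)\in J$, fix an injection $\iota:Q\to U\setminus\{a,b,c\}$. For $d\in\{0,1\}$, write $g=e_d$ and $e=e_{1-d}$. The automaton $\A_{d,j}$ has states $U\cup\{e,g\}$, leaf state $e$, and final state $g$. Its set $\Delta_{d,j}$ consists of the image of $\Delta$ under $\iota$, with guards unchanged, and the following \emph{fixed triples} with guard $\top$:
\[
(e,e,a),\quad(e,e,b),\quad(a,b,c),\quad(c,e,\iota z),\quad(\iota f,e,g).
\]
\end{definition}

Let $G=\pair{\pair{E_0}{E_0}}\bullet$, let $X[G]$ be the result of replacing each leaf of $X$ by $G$, and let $\widehat X=\pair{X[G]}\bullet$. The map $X\mapsto\widehat X$ is injective. In $\A_{d,j}$, only $\bullet$ has a run to $e$, only $E_0$ has a run to $a$ or $b$, and only $\pair{E_0}{E_0}$ has a run to $c$. By induction, the trees with a run to $\iota q$ are the $X[G]$ such that $X$ has a run to $q$ in $\A$, and every run to $\iota q$ uses the first four fixed triples. So under each valuation, $\A_{d,j}$ accepts exactly the $\widehat X$ such that $\A$ accepts $X$.

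\begin{definition}[$\theta_\A$, scenarios]
Let $H$ consist of $e_0$, $e_1$, and the pairs $(d,\tau)$ with $d\in\{0,1\}$ and $\tau\in(U\cup\{e_0,e_1\})^3$. Put $\alpha_{e_d}=e_d$ and $\alpha_{(d,(a,b,c))}=a\to b\to c$. With a new letter $r_h$ for each $h\in H$, define
\begin{align*}
\sigma_d&= r_{e_d}\lor\Bigl(r_{e_{1-d}}\land\bigvee_{j\in J}\ \bigwedge_{(\tau,\gamma)\in\Delta_{d,j}}(\gamma\to r_{(d,\tau)})\Bigr),\\
\theta_\A&=\Bigl(\bigwedge_{h\in H}(r_h\to B\alpha_h)\Bigr)\to\bigl((\sigma_0\to Be_0)\land(\sigma_1\to Be_1)\bigr).
\end{align*}
The \emph{$d$-scenarios} are the set $\{e_d\}$ and, for each $j\in J$ and valuation $\nu$, the set
\[
S(d,j,\nu)=\{e_{1-d}\}\cup\{(d,\tau)\mid \nu\text{ enables }\tau\text{ in }\A_{d,j}\}.
\]
When terms are put into $\theta_\A$, we write $s_h$ for the term at the negative occurrence $B\alpha_h$ and $t_d$ for the term at the positive occurrence $Be_d$. For $S\subseteq H$, let $\Gamma_S=\{(s_h,\alpha_h)\mid h\in S\}$.
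\end{definition}

The formula $\theta_\A$ is flat and can be computed from $\A$ in polynomial time.

\begin{lemma}[Scenarios]
\label{l:scenarios}
Terms $s_h$ and $t_d$ realize $\theta_\A$ iff $t_d$ supports $e_d$ over $\Gamma_S$ for each $d$ and each $d$-scenario $S$.
\end{lemma}
\begin{proof}
Left to right: given $S$, take a one-world model in which $A$ is the closure of $\Gamma_S$. Make the letters of $U\cup\{e_0,e_1\}$ true, and make $r_h$ true iff $h\in S$. If $S=S(d,j,\nu)$, interpret the letters of the guards by $\nu$. The antecedent of the realization and $\sigma_d$ are then true, so $(t_d,e_d)\in A$.

Right to left: suppose the antecedent and $\sigma_d$ hold at a world of a Fitting model. Then $s_h:\alpha_h$ holds for all $h$ in some $d$-scenario $S$. So $\Gamma_S\subseteq A$, and hence $(t_d,e_d)\in A$. Since $\A$ accepts some tree under each valuation, $e_d$ follows classically from the $\alpha_h$ with $h\in S$. It therefore holds at the minimal worlds, and $t_d:e_d$ is true. Apply Theorem~\ref{t:sc}.
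\end{proof}

\subsection{Length of logical realizations}

\begin{lemma}[From trees to realizations]
\label{l:build}
Let $\A$ be normal.
\begin{enumerate}[(a)]
\item $\theta_\A$ has a realization in which each $s_h$ is logical, each $t_d$ is the sum of two logical terms, and the lengths of the terms are bounded independently of $\A$.
\item If $L(\A)\neq\emptyset$, then $\theta_\A$ has a logical realization.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a logical term $s$ and let $x_d=\ell_{e_d\to e_d\to e_d}$. Put $s_{e_0}=s_{e_1}=s$ and $s_{(d,\tau)}=x_d$. Define $[\bullet]_d=s$ and $[\pair XY]_d=x_d\cdot[X]_d\cdot[Y]_d$. By induction on $Y$, the term $[Y]_d$ supports $e_d$ in the scenario $\{e_d\}$. In the scenario $S(d,j,\nu)$, it supports every state of $\A_{d,j}$ to which $Y$ has a run under $\nu$. Now apply Lemma~\ref{l:scenarios}, taking $t_d=[\widehat{E_0}]_d+[\widehat{E_1}]_d$ for (a), and $t_d=[\widehat X]_d$ with $X\in L(\A)$ for (b).
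\end{proof}

The converse is the main step.

\begin{lemma}[From realizations to trees]
\label{l:extract}
Let $\A$ be normal. Suppose $\theta_\A$ is realized by Sum-free terms whose certificates all have $\JCDL$-theorems as subscripts. Then there is an $X\in L(\A)$ such that $t_0$ or $t_1$ has at least the height and the number of leaves of $X$.
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{a:lower}.
\end{proof}

The proof uses the two symmetries as follows. We choose $d$ so that the term for $g$ is no longer than the term for $e$. The scenario $\{g\}$ then forces $\rho(u)$ to be a consequence of $g$ for every relevant subterm $u$ of $t_d$, so logical reasoning cannot produce any other state. We choose $j$ to be the triple in $J$ with the longest term. Every accepting run of $\A_{d,j}$ uses $j$, so no accepting run can be hidden inside the term of a transition.

\begin{theorem}[Triple exponential lower bound]
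\label{t:lower}
There are flat $\CDL$-theorems $\theta_n$, computable in time polynomial in $n$, with the following properties.
\begin{enumerate}[(a)]
\item $\theta_n$ has a realization by terms of length $O(1)$, all logical except for two, each of which is the sum of two logical terms.
\item $\theta_n$ has a logical realization.
\item Every logical realization of $\theta_n$ contains a term with at least $2^{2^{2^n}}$ leaves and at least $2^{2^n}$ distinct subterms. This remains so if certificates of arbitrary $\JCDL$-theorems are allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M$ be a machine that, on input $1^n$, marks off $2^n$ cells, runs a binary counter through all its values on these cells, and accepts. Make every nonhalting configuration universal, with two equal successors. The only accepting computation tree is a complete binary tree of height at least $2^{2^n}$. Let $\A$ be given by Theorem~\ref{t:machines} and put $\theta_n=\theta_\A$.

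Lemma~\ref{l:build} gives (a) and (b). Evaluating a realization in models where $A$ contains every pair shows that $\theta_n$ is a $\CDL$-theorem. Lemma~\ref{l:extract} gives (c), since the subterms along a branch of a term are distinct.
\end{proof}

The count of distinct subterms shows that the realizations stay doubly exponential when repeated subterms are shared. Also, the only condition in $\theta_n$ is $\top$. So it would not help to admit the certificates $\cert_\psi$ of the conditions, as one might do in order to realize $B^\psi\psi$.

\subsection{Relationship to $\LP$}

Terms of $\LP$ \cite{Artemov} are built from variables and constants by Application, Sum, and a unary operator $!$. Its axioms are those of classical logic together with
\begin{gather*}
t:(\alpha\to\beta)\to s:\alpha\to(t\cdot s):\beta,\qquad t:\alpha\to\alpha,\qquad t:\alpha\to{!t}:t:\alpha,\\
t:\alpha\to(t+s):\alpha,\qquad s:\alpha\to(t+s):\alpha .
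\end{gather*}
A \emph{constant specification} $\CS$ is a set of formulas $k:\alpha$ with $k$ a constant and $\alpha$ an axiom. It is \emph{injective} if it has at most one such formula for each $k$. The theory $\LP_\CS$ is the closure of the axioms and $\CS$ under Modus Ponens. An \emph{injective realization} of a modal formula is a replacement of its boxes by terms that yields a theorem of $\LP_\CS$ for some injective $\CS$. We do not require variables at the negative occurrences.

\begin{theorem}[Lower bounds for $\LP$]
\label{t:LP}
Read $B$ as $\Box$. Then $\theta_n$ has an injective realization with terms of length $O(1)$ and two occurrences of Sum. It also has Sum-free injective realizations, and each of these contains a term with at least $2^{2^{2^n}}$ leaves and at least $2^{2^n}$ distinct subterms. It is $\EE$-hard to decide whether an $\mathsf{S4}$-theorem of modal depth one has a Sum-free injective realization.
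\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{a:lower}.
\end{proof}

\begin{remark}[Two axioms per constant]
Injectivity is essential to these examples, since without it Sum can be imitated, in the spirit of \cite{Kuznets}. Suppose the classical axioms include $\alpha\to\beta\to\alpha$ and the usual three schemes for conjunction. In the proof of Lemma~\ref{l:build}, write $g=e_d$, let $s$ be a constant for an axiom $\omega$, and let $x_d$ be a constant for both $g\to g\to g$ and $\omega\to\omega\to\omega$. Let $k$ justify $g\to\omega\to(g\land\omega)$ and $\omega\to g\to(\omega\land g)$, and let $k'$ justify $(g\land\omega)\to g$ and $(\omega\land g)\to g$. Every $[Y]_d$ now supports $\omega$, so $k'\cdot(k\cdot[\widehat{E_0}]_d\cdot[\widehat{E_1}]_d)$ supports $g$ in all $d$-scenarios. Thus two axioms per constant give Sum-free terms of bounded length.
\end{remark}

\section{The upper bound}

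\begin{definition}[Notation for flat formulas]
Let $\varphi$ be flat. List its belief occurrences as $B^{\psi_i}\alpha_i$ for $i\in N\cup P$, where $N$ indexes the negative occurrences and $P$ the positive ones. For $X\subseteq N\cup P$, let $\varphi[X]$ be the result of replacing the occurrences outside $X$ by $\bot$. Given terms $t_i$ and a set $S\subseteq N$, put
\[
\Gamma_S=\{(t_j,\alpha_j)\mid j\in S\},\qquad D(S)=\{i\in P\mid t_i\text{ supports }\alpha_i\text{ over }\Gamma_S\}.
\]
A second family $(t'_i)$, with corresponding sets $\Gamma'_S$ and $D'(S)$, \emph{dominates} $(t_i)$ if $D'(S)\supseteq D(S)$ for all $S$.
\end{definition}

\begin{lemma}[Criterion for realization]
\label{l:criterion}
Terms $t_i$ realize a flat formula $\varphi$ iff $\varphi[S\cup D(S)]$ is a $\CDL$-theorem for every $S\subseteq N$. Hence a family that dominates a realization is itself a realization.
\end{lemma}
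\begin{proof}
In a Fitting model, the formula with the terms inserted is equivalent to $\varphi[X]$, where $X=\{i\mid(t_i,\alpha_i)\in A\}$. Right to left: with $S=X\cap N$ we have $D(S)\subseteq X$, so $\varphi[S\cup D(S)]$ implies $\varphi[X]$ by polarity. Left to right: given $S$ and a plausibility model, let $A$ be the closure of $\Gamma_S$. Then $X\cap P=D(S)$ and $X\cap N\supseteq S$, so $\varphi[X]$ implies $\varphi[S\cup D(S)]$. The last assertion follows by polarity as well.
\end{proof}

For comparison, we first record what the usual construction gives when Sum is available.

\begin{theorem}[Realization with Sum]
\label{t:sum}
If a flat formula of length $n$ is realized by terms built from logical terms using Application and Sum, then it has such a realization of length $2^{n^{O(1)}}$.
\end{theorem}
\begin{proof}
If $i\in D(S)$ and $S=\{j_1,\dots,j_k\}$, then $\chi=\alpha_{j_1}\to\dots\to\alpha_{j_k}\to\alpha_i$ is a tautology by Lemma~\ref{l:support}(b). Put one fixed logical term $s$ in all negative positions. For $i\in P$, let $t'_i$ be the sum of the terms $\ell_\chi\cdot s\cdots s$ (with $k$ arguments) over all such $S$, or $s$ if there are none. This family dominates the given one.
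\end{proof}

Without Sum, even decidability needs an argument, because there are infinitely many certificates and each may contribute to a negative term.

\begin{theorem}[Triple exponential upper bound]
\label{t:upper}
There is a polynomial $p$ such that every flat formula of length $n$ that has a logical realization has one with at most $2^{2^{p(n)}}$ distinct subterms and length at most $2^{2^{2^{p(n)}}}$. Whether a flat formula has a logical realization is decidable in time $2^{2^{p(n)}}$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{a:upper}.
\end{proof}

\begin{theorem}[Complexity of logical realization]
\label{t:complete}
Deciding whether a flat $\CDL$-formula has a logical realization is $\EE$-complete under polynomial-time reductions. It is hard already for formulas that have a realization as in Theorem~\ref{t:lower}(a).
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{t:upper}. Each language in $\EE$ is accepted by an alternating machine in exponential space \cite{CKS}, and a step counter makes the machine halt on all branches. By Theorem~\ref{t:machines} and Lemmas~\ref{l:build} and~\ref{l:extract}, the map $w\mapsto\theta_\A$ is the required reduction.
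\end{proof}

\section{Conclusion}

The Realization Theorem of \cite{BRS} cannot be strengthened to use only the logical terms of its Internalization Theorem. Among flat formulas, recognizing the cases in which logical terms suffice is $\EE$-complete. In those cases the terms may have to be triple exponential, and this is tight up to the polynomial in the top exponent. Sum lets an agent keep different short arguments for different cases. A single argument that covers all the cases can be three exponentials longer.

Our lower bounds apply to the full language, but the upper bound uses flatness. When beliefs are nested, changing a term also changes the formulas that other terms must support. We do not know whether the problem remains in $\EE$ there.

\appendix
\section{Technical results}

\subsection{Results for guarded automata}
\label{a:automata}

\begin{proof}[Proof of Theorem~\ref{t:machines}]
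We work with one-tape machines. Choose $k\geq2$ polynomial in $|w|$ so that $K=2^k>|w|$ and the head stays within cells $0,\dots,K-1$. A configuration is a word of length $K$ over a fixed alphabet $\Sigma$, in which exactly one symbol also records the state. There are functions $\mathit{next}_0,\mathit{next}_1:\Sigma^3\to\Sigma$ that compute cell $i$ of each successor from cells $i-1,i,i+1$. Indices are taken modulo $K$, which is harmless because the head does not cross the ends.

A \emph{cell word} is a $k$-bit address followed by a symbol of $\Sigma$, and a \emph{block} is a nonempty sequence of cell words. We write a configuration as a block with addresses $0,\dots,K-1$. A \emph{transcript} lists the configurations along a computation path from the initial configuration to an accepting one. Between consecutive blocks it has one of the markers $\exists_0,\exists_1,\forall_0,\forall_1$, giving the type of the earlier configuration and the successor taken.

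\emph{Words.} For $i<K$, let $\mathcal D_i$ be a complete deterministic word automaton that checks the following.
\begin{enumerate}
\item The word is a sequence of blocks separated by markers. Each block begins with address $0$ and has address $K-1$ exactly once, at its end.
\item If $i\neq K-1$, each cell word with address $i$ is followed by one with address $i+1$.
\item The symbols of the first block are the initial tape contents, with the initial state, followed by blanks. Each block records exactly one state. This state is accepting in the last block, and elsewhere it has the type of the next marker.
\item Each block that precedes a marker contains the addresses $i-1,i,i+1$. If the last symbols with these addresses are $x,y,y'$ and the marker has index $b$, then each symbol with address $i$ in the next block is $\mathit{next}_b(x,y,y')$.
\end{enumerate}
Taken over all $i$, conditions 1 and 2 force the addresses of each block to be $0,\dots,K-1$. Conditions 3 and 4 then force the word to be a transcript. Conversely, every transcript passes all the checks.

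$\mathcal D_i$ needs to store its position within a cell word, a counter up to $|w|+1$, and boundedly many symbols and flags. The flags include whether the address read so far agrees with $0$, $K-1$, $i-1$, $i$, and $i+1$. So all $\mathcal D_i$ can share one state set of polynomial size, with the same initial and accepting states. A transition depends on $i$ only through one bit of each of $i-1,i,i+1$. These bits are given by formulas of polynomial size in the $k$ bits of $i$. Regard the bits of $i$ as letters and write $\delta_i$ for the transition function. We can then compute, in polynomial time, a guard expressing each statement $\delta_i(q,a)=r$.

\emph{Trees.} A \emph{script} is a finite edge-labeled tree in which each inner node has either two outgoing edges, labeled $\forall_0$ and $\forall_1$, or one, with another label. The scripts all of whose branches spell transcripts are the accepting computation trees, written out symbol by symbol.

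Number the other labels $1,\dots,m$. Let $Y_1=\bullet$ and $Y_{a+1}=\pair{Y_a}\bullet$. Code the one-node script by $\bullet$. If the root has one edge, labeled $a$, to a script with code $X$, use the code $\pair{Y_a}X$. If it has two edges, to scripts with codes $X_0$ and $X_1$, use $\pair{Y_{m+1}}{\pair{X_0}{X_1}}$. This coding is injective and decreases neither height nor number of leaves.

Take states $y_1,\dots,y_{m+1}$, and states $q$ and $q'$ for each state $q$ of the word automata. The leaf states are $y_1$ and the accepting states $q$. The final state is the initial state of the word automata. For $1\leq a\leq m$, the triples are
\begin{itemize}
\item $(y_a,y_1,y_{a+1})$ and $(y_{m+1},q',q)$, with guard $\top$;
\item $(y_a,r,q)$, with guard $\delta_i(q,a)=r$;
\item $(r_0,r_1,q')$, with guard $\delta_i(q,\forall_0)=r_0\land\delta_i(q,\forall_1)=r_1$.
\end{itemize}
By induction, a tree has a run to $q$ under the valuation for $i$ iff it codes a script all of whose branches lead $\mathcal D_i$ from $q$ to acceptance. So the trees accepted under all valuations are exactly the codes of accepting computation trees. The tree $\bullet$ is never accepted.

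\emph{Normalization.} Take a new letter $p$ and add a disjoint automaton that accepts only $E_0$ when $p$ is false and only $E_1$ when $p$ is true. Since $E_0\neq E_1$, the set of trees accepted under all valuations is unchanged.

Finally, replace the state set $Q$ by $(Q\times\{0,1\})\cup\{z,f\}$, with $z$ the only leaf state and $f$ the only final state. For each old triple $(a,b,c)$ and each $\epsilon\in\{0,1\}$, include with the same guard every triple $(a^*,b^*,c^*)$ of the following kind. The state $a^*$ is $(a,\epsilon)$, or may be $z$ if $a$ was a leaf state, and likewise for $b^*$. The state $c^*$ is $(c,1-\epsilon)$, or may be $f$ if $c$ was final. An old accepting run yields a new one by putting $z$ at the leaves, $f$ at the root, and the parity of the depth at other nodes. A new accepting run yields an old one by restoring the original triples. The resulting automaton is normal.
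\end{proof}

\subsection{Results for the lower bound}
\label{a:lower}

\begin{proof}[Proof of Lemma~\ref{l:extract}]
Choose $d$ so that $|s_g|\leq|s_e|$, where $g=e_d$ and $e=e_{1-d}$. Then choose $j\in J$ with $|s_{(d,j)}|$ maximal. Write
\[
t=t_d,\quad s=s_e,\quad s_\tau=s_{(d,\tau)},\quad \Gamma_*=\{(s_g,g)\},\quad \Gamma_\nu=\Gamma_{S(d,j,\nu)} .
\]
By Lemma~\ref{l:scenarios}, $t$ supports $g$ over $\Gamma_*$ and over every $\Gamma_\nu$. We refer to cases (C) and (H) of Lemma~\ref{l:support}. By part (b) of that lemma, applied to the valuation that makes only $g$ true,
\begin{equation}
\text{no subterm of $t$ supports a letter of $U\cup\{e\}$ over $\Gamma_*$.}
\label{e:star}
\end{equation}
In the rest of the proof, ``true'' and ``false'' refer to the valuation that makes all letters false. Subscripts of certificates in $t$ are true, and $e$ is the only false formula in $\Gamma_\nu$. Call a term \emph{large} if it has $s$ as a proper subterm.

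\medskip
\emph{Claim 1: if a subterm $u$ of $t$ supports a false $\beta$ over $\Gamma_\nu$, then either $u$ is large, or $u=s$ and $\beta=e$.}

By Lemma~\ref{l:support}(b), $s$ is a subterm of $u$. Suppose $u=s$, and decompose $u$ as in Lemma~\ref{l:support}(a). The arguments $u_i$ do not contain $s$, so each $\beta_i$ is true. Hence $\chi$ is false. This is possible only in case (H) with $\chi=e$, so $\beta=e$.

\medskip
\emph{Claim 2: each large subterm $u$ of $t$ supports $\rho(u)$ over $\Gamma_*$ by (C), and it supports nothing else over $\Gamma_*$.}

Since $g$ is not an implication, (H) applies over $\Gamma_*$ only to the term $s_g$. A large term is longer than $s_g$. So if a large term supports something over $\Gamma_*$, it does so by (C), with at least one argument. Both of its immediate subterms then support something over $\Gamma_*$. Now $t$ supports $g$, and every term on the path from $t$ down to $u$ is large. The claim follows by descending along this path.

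\medskip
We next define \emph{$\nu$-run terms}, with their states and shapes. The term $s$ is a $\nu$-run term with state $e$ and shape $\bullet$. Suppose $v$ and $w$ are $\nu$-run terms with states $a,b$ and shapes $X,Y$, and $\nu$ enables $\tau=(a,b,c)$ in $\A_{d,j}$. Then $s_\tau\cdot v\cdot w$ is a $\nu$-run term with state $c$ and shape $\pair XY$.

A term may have several states. But terms produced by the second clause are large, so they differ from $s$. By induction, the shape therefore depends only on the term, and not on $\nu$ or the state. A \emph{$\nu$-exit} is a $\nu$-run term with state $g$, and an \emph{exit} is a $\nu$-exit for some $\nu$. The shape of a $\nu$-exit is $\widehat X$ for a tree $X$ that $\A$ accepts under $\nu$.

\medskip
\emph{Claim 3: if a subterm $u$ of $t$ supports $q\in U\cup\{e\}$ over $\Gamma_\nu$, then $u$ is a $\nu$-run term with state $q$.}

We use induction on $u$. By Claim~1, we may assume $u$ is large. Case (C) would give $\rho(u)=q$, contrary to Claim~2 and \eqref{e:star}. So (H) applies, and not with the pair $(s,e)$, because $u\neq s$. Hence $u=s_\tau\cdot v\cdot w$ for an enabled $\tau=(a,b,q)$, where $v$ and $w$ support $a$ and $b$ over $\Gamma_\nu$. No triple of $\A_{d,j}$ has $g$ in its first two places, so the induction hypothesis applies to $v$ and $w$.

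\medskip
\emph{Claim 4: no exit is a proper subterm of an exit.}

An exit $u'$ has the form $s_{\tau_f}\cdot v'\cdot s$, where $\tau_f=(\iota f,e,g)$ and $v'$ is a run term with state $\iota f$. Every run to $\iota f$ uses the other fixed triples. So $s_{\tau_f}\cdot v'$ properly contains $s$ and the term $s_\tau$ of each fixed triple $\tau$, including $j$. All remaining triples of $\A_{d,j}$ belong to $J$, since $\A$ is normal. By the choice of $j$,
\begin{equation}
\text{$s_{\tau_f}\cdot v'$ is longer than $s$ and than $s_\tau$ for every triple $\tau$ of $\A_{d,j}$.}
\label{e:long}
\end{equation}
Suppose $u'$ is a proper subterm of an exit $u$ of shape $\widehat X$. By the construction of run terms, there are three possibilities: $u'$ is a subterm of $s$ or of some $s_\tau$; it has the form $s_\tau\cdot v$; or it is a run term whose shape is a proper subtree of $\widehat X$. The first two contradict \eqref{e:long}. For the third, note that a proper subtree of $\widehat X$ whose right child is a leaf lies within a copy of $G$, and so has at most five leaves. The shape of $u'$ has a leaf as its right child and has at least six leaves. This is again a contradiction.

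\medskip
\emph{Claim 5: let $Z$ be a nonempty set of valuations. If a subterm $u$ of $t$ supports a false $\beta$ over $\Gamma_*$ and over $\Gamma_\nu$ for every $\nu\in Z$, then some subterm of $u$ is a $\nu$-exit for all $\nu\in Z$ simultaneously.}

We use induction on $u$, for all $Z$ and $\beta$. By \eqref{e:star}, $\beta\notin U\cup\{e\}$. So $u$ is large by Claim~1. By Claim~2, $u=\cert_\chi\cdot u_1\cdots u_k$ with $\chi=\beta_1\to\dots\to\beta_k\to\beta$, where each $u_i$ supports $\beta_i$ over $\Gamma_*$. Since $\chi$ is true and $\beta$ is false, we can fix an $i$ with $\beta_i$ false.

Let $Z'$ be the set of $\nu\in Z$ such that $u$ supports $\beta$ over $\Gamma_\nu$ by (C). For $\nu\in Z\setminus Z'$, case (H) applies with a pair $(s_\tau,a\to b\to c)$. Both $a\to b\to c$ and $b\to c$ are true, so $\beta=c$, and therefore $c=g$. Applying Claim~3 to the two arguments shows that $u$ is a $\nu$-exit. If $Z'$ is empty, we are done.

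Otherwise, $u_i$ supports $\beta_i$ over $\Gamma_\nu$ for each $\nu\in Z'$, because the decomposition in (C) depends only on $u$. By the induction hypothesis, some subterm of $u_i$ is a $\nu$-exit for all $\nu\in Z'$. By Claim~4, $u$ is not an exit. Hence $Z'=Z$, which proves the claim.

\medskip
Apply Claim~5 to $t$, $g$, and the set of all valuations. We obtain a subterm of $t$ that is a $\nu$-exit for every $\nu$. Its shape is independent of $\nu$, so it is $\widehat X$ for some $X\in L(\A)$. A run term has at least the height and the number of leaves of its shape, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:LP}]
It suffices to transfer Lemmas~\ref{l:scenarios}--\ref{l:extract}, since the proofs of Theorem~\ref{t:lower} and of hardness in Theorem~\ref{t:complete} then apply. Each $\theta_\A$ is an $\mathsf{S4}$-theorem because erasing terms turns $\LP$-proofs into $\mathsf{S4}$-proofs. Given $\CS$, define support over $\Gamma$ by starting from $\Gamma$ and the pairs $(k,\alpha)$ with $k:\alpha$ in $\CS$, and closing under Application, Sum, and the rule taking $(v,\beta)$ to $({!v},v:\beta)$.

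For Lemma~\ref{l:scenarios} from left to right, interpret the letters as before. Following Mkrtychev \cite{Mkrtychev}, declare $u:\beta$ true iff $\beta$ is true and $u$ supports $\beta$ over $\Gamma_S$. All axioms are true, hence so are all members of $\CS$ and all theorems of $\LP_\CS$. The earlier argument applies. From right to left, induction on support shows that $t_d:e_d$ is derivable from the formulas $s_h:\alpha_h$ with $h\in S$, and propositional reasoning gives the realization. For Lemma~\ref{l:build}, replace distinct certificates of classical axioms by distinct constants.

For Lemma~\ref{l:extract}, extend valuations by reading $u:\beta$ as $\beta$. All axioms are then true under all valuations, and Lemma~\ref{l:support}(b) holds. By injectivity, a constant that $\CS$ assigns the axiom $\chi$ behaves as $\cert_\chi$ does. Variables and other constants have no value of $\rho$. Since $v:\beta'$ is not an implication, Lemma~\ref{l:support}(a) gains just one case:
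\[
(!)\quad u={!v}\text{ and }\beta=v:\beta'\text{, where $v$ supports $\beta'$ over $\Gamma$.}
\]
The form of $u$ permits at most one of (C) and $(!)$. The claims change as follows.
\begin{itemize}
\item In Claim~1, case $(!)$ with $u=s$ gives a true $\beta$, since $v$ does not contain $s$.
\item Claim~2 now says that a large subterm of $t$ supports something over $\Gamma_*$, and does so only by (C) or $(!)$. The same descent proves it.
\item In Claim~3, case $(!)$ cannot yield a letter. If (C) applies over $\Gamma_\nu$, then by the form of $u$ it is also the case that applies over $\Gamma_*$, and the contradiction is as before.
\item Claim~4 is unchanged.
\item In Claim~5, if $u={!v}$, then $\beta=v:\beta'$ with $\beta'$ false. Case (H) yields only propositional formulas, so $v$ supports $\beta'$ over $\Gamma_*$ and over each $\Gamma_\nu$ with $\nu\in Z$. The induction hypothesis applies to $v$.\qedhere
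\end{itemize}
\end{proof}

\subsection{Results for the upper bound}
\label{a:upper}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\varphi$ be flat of length $n$, and let $\Sub$ be the set of subformulas of the $\alpha_i$. Call a term \emph{tautological} if it is built by Application from certificates of propositional tautologies in the letters of $\varphi$. We use Lemma~\ref{l:criterion} throughout.

\medskip
\emph{Step 1: logical and tautological terms realize the same flat formulas.} Let $\varepsilon$ recursively replace $t:^\psi\alpha$ by $\psi\to\alpha$ and replace letters outside $\varphi$ by $\bot$. This map commutes with implication, fixes each $\alpha_i$, and sends theorems to tautologies. In a logical realization, replace each certificate $\cert_\chi$ by $\cert_{\varepsilon\chi}$. By induction on support, if $u$ supported $\beta$ over $\Gamma_S$, then its image supports $\varepsilon\beta$ over $\Gamma'_S$. So the new terms dominate the old. In the other direction, replacing each $\cert_\chi$ in a tautological family by $\ell_\chi$ gives a dominating logical family, by the same induction.

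\medskip
\emph{Step 2: subscripts of length $\Lambda=2^{O(n^2)}$ suffice.} Let $(t_i)$ be tautological. Form a set $\Phi\supseteq\Sub$ by adding $\beta_1,\dots,\beta_k,\beta$ whenever $j\in N$, $0\leq k\leq n$, and $\rho(t_j)=\beta_1\to\dots\to\beta_k\to\beta$. Then $|\Phi|=O(n^2)$.

For $\beta\in\Phi$, define $\overline\beta$ by recursion. If $\beta\in\Sub$, let $\overline\beta=\beta$. Otherwise, if $\beta=\gamma\to\delta$ with $\gamma,\delta\in\Phi$, let $\overline\beta=\overline\gamma\to\overline\delta$. In the remaining case, let $\overline\beta$ be a disjunctive normal form of $\beta$ of length $2^{O(n)}$. Then $\overline\beta$ is equivalent to $\beta$, and $\overline{\gamma\to\delta}=\overline\gamma\to\overline\delta$ whenever $\gamma$, $\delta$, and $\gamma\to\delta$ are all in $\Phi$. The recursion has depth at most $|\Phi|$, so $|\overline\beta|=2^{O(n^2)}$.

Suppose $v$ supports $\rho(v)$ by (C) over some $\Gamma_S$, with argument pairs $(v_i,\beta_i)$. Define $\Prem(v)$ to be the union over $i$ of the following sets: $\{(v_i,\beta_i)\}$ if $\beta_i\in\Phi$, and $\Prem(v_i)$ if not. This is well defined, since (H) yields only formulas of $\Sub$, so a formula outside $\Phi$ can be supported only by (C). The set $\Prem(v)$ does not depend on $S$, and induction on $v$ gives three facts:
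\begin{itemize}
\item its pairs consist of proper subterms of $v$ and formulas of $\Phi$;
\item these formulas together classically imply $\rho(v)$;
\item whenever (C) applies to $v$ over $\Gamma_S$, all its pairs lie in the closure of $\Gamma_S$.
\end{itemize}

We now define a tautological term $u'$ for each subterm $u$ of the $t_i$, by recursion on $u$.
\begin{enumerate}[(i)]
\item If $u=t_j\cdot u_1\cdots u_k$ for some $j\in N$ and $1\leq k\leq n$, write $u=v\cdot w$ and put $u'=v'\cdot w'$.
\item Otherwise, suppose $\rho(u)\in\Phi$ and (C) applies to $u$ over some $\Gamma_S$. Choose pairs $(w_1,\gamma_1),\dots,(w_m,\gamma_m)$ from $\Prem(u)$, one for each formula occurring there. Put $u'=\cert_\chi\cdot w'_1\cdots w'_m$, where $\chi$ is the tautology $\overline{\gamma_1}\to\dots\to\overline{\gamma_m}\to\overline{\rho(u)}$.
\item In all other cases, put $u'=\cert_\top$.
\end{enumerate}
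Since $m\leq|\Phi|$, all subscripts have length at most some $\Lambda=2^{O(n^2)}$ that depends only on $n$. We show by induction on $u$ that
\begin{equation}
\text{if $u$ supports $\beta\in\Phi$ over $\Gamma_S$, then $u'$ supports $\overline\beta$ over $\Gamma'_S$.}
\label{e:shrink}
\end{equation}
If $(u,\beta)\in\Gamma_S$, then $(u',\overline\beta)\in\Gamma'_S$. So suppose $(u,\beta)\notin\Gamma_S$.

In case (i), $v$ supports some $\gamma\to\beta$ and $w$ supports $\gamma$. If (H) applies to $v$, then $\gamma\to\beta\in\Sub$. If (C) applies, then $\rho(t_j)$ has the form $\beta_1\to\dots\to\beta_{k-1}\to\gamma\to\beta$. Either way, $\gamma\to\beta$ and $\gamma$ lie in $\Phi$, and the induction hypothesis gives the result.

Outside case (i), the support cannot be by (H), because no $\alpha_j$ has more than $n$ arrows. So it is by (C), we have $\beta=\rho(u)$, and case (ii) applies. Each $w_i$ supports $\gamma_i$ over $\Gamma_S$, and the induction hypothesis again gives the result. This proves \eqref{e:shrink}, and therefore $(t'_i)$ dominates $(t_i)$.

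\medskip
\emph{Step 3: profiles.} Call a tautological term \emph{short} if its subscripts have length at most $\Lambda$. A \emph{profile} is a subset of $\wp(N)\times(\Sub\cup\{\beta\})$ for some propositional $\beta$ in the letters of $\varphi$ with $|\beta|\leq\Lambda$. A profile can be written with $2^{n^{O(1)}}$ bits. The \emph{basic} profiles are the sets $\wp(N)\times\{\chi\}$ with $\cert_\chi$ short. For profiles $\pi,\pi'$ and for $N'\subseteq N$, put
\begin{align*}
\pi\cdot\pi'&=\{(S,\beta)\mid (S,\gamma\to\beta)\in\pi\text{ and }(S,\gamma)\in\pi'\text{ for some }\gamma\},\\
\eta(N')&=\{(S,\alpha_j)\mid S\subseteq N,\ j\in S\cap N'\}.
\end{align*}
Both $\pi\cdot\pi'$ and $\pi\cup\eta(N')$ are profiles, since $\Sub$ is closed under subformulas.

Consider an ordered partition $N_1,\dots,N_r$ of $N$, profiles $\pi_1,\dots,\pi_r$, and profiles $\pi^i$ for $i\in P$. Let $R_0$ be the closure of the basic profiles under product, and let $R_l$ be the closure of $R_{l-1}\cup\{\pi_l\cup\eta(N_l)\}$ under product. Call these data a \emph{plan} if $\pi_l\in R_{l-1}$ for each $l$, $\pi^i\in R_r$ for each $i$, and
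\[
\varphi\bigl[S\cup\{i\in P\mid(S,\alpha_i)\in\pi^i\}\bigr]
\]
is a $\CDL$-theorem for each $S\subseteq N$.

\emph{A realization by short terms yields a plan.} List its distinct negative terms as $u_1,\dots,u_r$ in order of nondecreasing length, and let $N_l=\{j\in N\mid t_j=u_l\}$. For short $u$, let $\pi(u)$ be the set of $(S,\beta)$ such that $u$ supports $\beta$ over $\Gamma_S$. Put $\pi^-(\cert_\chi)=\wp(N)\times\{\chi\}$ and $\pi^-(v\cdot w)=\pi(v)\cdot\pi(w)$. Then $\pi(u_l)=\pi^-(u_l)\cup\eta(N_l)$, and $\pi(u)=\pi^-(u)$ for all other $u$. Take $\pi_l=\pi^-(u_l)$ and $\pi^i=\pi(t_i)$. By induction on $u$, if none of $u_{l+1},\dots,u_r$ is a subterm of $u$, then $\pi(u)\in R_l$. Proper subterms of $u_l$ contain none of $u_l,\dots,u_r$, so $\pi_l\in R_{l-1}$. The last condition on plans is Lemma~\ref{l:criterion}.

\emph{A plan yields a realization by short terms with at most $|R_r|$ distinct subterms.} Generate $R_0,\dots,R_r$ one profile at a time, and attach a term to each profile when it first appears. A basic profile gets its certificate. A product gets the Application of the terms of its factors. The profile $\pi_l\cup\eta(N_l)$, if new, gets the term of $\pi_l$. For $j\in N_l$, let $t_j$ be the term of $\pi_l$, and for $i\in P$, let $t_i$ be the term of $\pi^i$. By induction on the order of generation, the term of $\pi$ supports $\beta$ over $\Gamma_S$ whenever $(S,\beta)\in\pi$. By polarity and Lemma~\ref{l:criterion}, these terms realize $\varphi$. Each new profile contributes at most one new subterm.

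\medskip
\emph{Step 4: counting.} There are $2^{2^{n^{O(1)}}}$ profiles. The terms obtained from a plan therefore have doubly exponentially many subterms and at most triple exponential length. Passing to logical terms as in Step~1 replaces each certificate by a term of length $2^{\Lambda^{O(1)}}=2^{2^{n^{O(1)}}}$, which preserves both bounds.

For the decision procedure, enumerate the $2^{2^{n^{O(1)}}}$ candidates for a plan. The sets $R_l$ can be computed in doubly exponential time. So can theoremhood of a flat formula in the letters of $\varphi$. Indeed, keeping one most plausible world for each assignment to these letters that occurs in a model preserves the truth of flat formulas at worlds with that assignment. It is therefore enough to inspect the at most $(2^n+1)^{2^n}$ total preorders on sets of assignments.
\end{proof}

\end{document}
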